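# Fully Parallel Boltzmann Machines with Random Strengths: the Same Optimum and Free Energy as Sequential Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

A sequential Boltzmann machine maximizes the consensus, whereas a fully parallel one maximizes the pseudo consensus. We prove that the two problems have asymptotically the same normalized optimum when the connection strengths are independent, centred and individually small. The free energies also agree, at every temperature. The connection pattern is arbitrary, and the biases may have any symmetric unimodal distribution. For the complete pattern this proves that the symmetric Little model has the free energy of the Sherrington–Kirkpatrick model, as predicted by Brunetti, Parisi and Ritort. It also follows that an arbitrarily weak inertia makes a fully parallel machine nearly optimal in its low-temperature stationary state.

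**Keywords:** Boltzmann machines, synchronous parallelism, pseudo consensus, Little model, spin glasses.

## 1 Introduction

A Boltzmann machine is a network of two-state units with symmetric connections [Ackley, Hinton & Sejnowski, 1985]. If the units respond one at a time, its stationary distribution favours configurations of large *consensus*. If they all respond at once, as in the model of Little [1974], it favours a different function, the *pseudo consensus* [Peretto, 1984; Aarts & Korst, 1989]. Zwietering & Aarts [1989] asked how much parallelism a machine can use while still optimizing the consensus. Their bounds depend on how far the largest pseudo consensus $S_{opt}$ exceeds twice the largest consensus $C_{opt}$. This excess can be large, and even partial parallelism can lead a machine away from the optimum [Ferrari, Frigessi & Schonmann, 1993].

For random strengths a different answer has long been expected. The fully connected Gaussian machine is known as the Sherrington–Kirkpatrick (SK) model when it runs sequentially, and as the symmetric Little model when it runs in parallel. Brunetti, Parisi & Ritort [1992] argued that the Little model with *asymmetric* strengths has the thermodynamics of the SK model, and gave numerical evidence for the symmetric case. Both Little models are non-convex spin glasses, to which the bound of Guerra [2003] does not apply.

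The asymmetric case was settled by Chen, Issa & Mourrat [2026]. Boursier, Chen, Ho, Issa & Mourrat [2026] then found a variational formula for general non-convex mean-field models with vector spins, a class that contains the symmetric Little model. We know of no earlier proof that its value is the SK value. Their approach also relies on permutations of the units, which are not symmetries of a general network.

In this paper we compare the parallel and the sequential machine directly, on an arbitrary connection pattern and without computing either free energy. For instance, we show that on **every** $d$-regular graph with random strengths $\pm1$,

$$1\le \frac{\mathbb E\,S_{opt}}{2\,\mathbb E\,C_{opt}}\le 1+80\,d^{-1/44}.$$

The proof uses an auxiliary hierarchical field, as in [Guerra, 2003; Mourrat, 2021]. The idea of controlling overlaps in such a field through a symmetry of the configurations is borrowed from Boursier & Mourrat [2026] and Boursier et al. [2026]. The symmetry used here is specific to parallel machines: time reversal, combined with a change of sign at the units that have just flipped. It exists on every pattern.

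Section 2 describes the machines, and Section 3 a family of models that connects them. Section 4 contains the main theorem and Section 5 its consequences for optimization. Section 6 discusses what remains open.

## 2 Random Boltzmann Machines: Premisses

There are $n$ units, and a configuration is a vector $x\in\{-1,1\}^n$. The strengths form a symmetric matrix $J$ with zero diagonal, and the biases form a vector $b$.

**Definition 1** The *consensus* $C$, the *pair function* $D$ and the *pseudo consensus* $S$ are

$$C(x)=\tfrac12x^TJx+b\cdot x,\qquad D(x,y)=x^TJy+b\cdot(x+y),\qquad S(x)=\max_yD(x,y).$$

The maxima of $C$ and $S$ are denoted by $C_{opt}$ and $S_{opt}$.

Since $D(x,x)=2C(x)$, we have $S\ge 2C$. A machine with 0-1 states and strengths $s_{ij}$ corresponds to $J_{ij}=s_{ij}/4$ and $b_i=s_{ii}/2+\sum_{j\ne i}s_{ij}/4$. The functions $2C$, $D$ and $S$ then agree with those of Zwietering & Aarts [1989] up to one common additive constant.

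**Definition 2** In a *fully parallel machine* with control parameter $\tau>0$ and *inertia* $\lambda\in\mathbb R$, all units respond simultaneously and independently. In configuration $x$, unit $i$ takes the state $y_i$ with probability proportional to $\exp(\tau y_i((Jx)_i+b_i+\lambda x_i))$.

The usual machine has $\lambda=0$. As a function of $y$, the transition probability is proportional to $\exp\tau(D(x,y)+\lambda x\cdot y)$. This expression is symmetric in $x$ and $y$, so detailed balance gives the following.

**Property 1** [Peretto, 1984] In the stationary state, two successive configurations $x,y$ have probability $e^{\tau(D(x,y)+\lambda x\cdot y)}/Z_{par}$, where

$$Z_{par}=\sum_{x,y}e^{\tau(D(x,y)+\lambda x\cdot y)}.$$

A sequential machine has stationary weights $e^{\tau C(x)}$. We compare $Z_{par}$ with

$$Z_{seq}=\sum_{x,y}e^{\tau(C(x)+C(y)+\lambda x\cdot y)},$$

which describes two coupled copies of the sequential machine. For $\lambda=0$ it equals $(\sum_xe^{\tau C(x)})^2$. We call the logarithms of these sums *free energies*.

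**Definition 3** A Boltzmann machine is *random* if it satisfies the following conditions.

(i) The strengths $J_{ij}$, $i<j$, are independent with mean zero. Their variances $w_{ij}$ satisfy $\sum_jw_{ij}\le1$ for every $i$.

(ii) The biases are $b_i=\beta_i\zeta_i$, with $\zeta_i$ uniform on $[-1,1]$ and $\beta_i\ge0$ integrable. These variables are independent of each other and of $J$.

The *granularity* of the machine is

$$\kappa=\frac1n\sum_{i,j}\mathbb E|J_{ij}|^3 .$$

The bound in (i) fixes the scale, and absent connections have $w_{ij}=0$. By Khinchine's representation, (ii) admits every symmetric unimodal law with finite mean, including zero and centred Gaussian biases. A $d$-regular graph with strengths $\pm d^{-1/2}$ has $\kappa=d^{-1/2}$.

We need two classical facts. The symbol $\preceq$ denotes the positive semidefinite order.

**Property 2** [Prékopa, 1973; Brascamp & Lieb, 1976] Marginals of log-concave functions are log-concave. If a random vector has density $e^{-|z|^2/2}f(z)$ with $f$ log-concave, then its covariance matrix is $\preceq I$.

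## 3 An Interpolating Model

For a pair of configurations $\sigma=(x,y)$ put

$$u=\tfrac12(x+y),\qquad v=\tfrac12(x-y).$$

Thus $u$ is supported on the units that keep their state and $v$ on those that flip. In particular $u_iv_i=0$ for all $i$. We have

$$C(x)+C(y)=u^TJu+v^TJv+2b\cdot u,\qquad D(x,y)=u^TJu-v^TJv+2b\cdot u. \tag{1}$$

The two machines therefore differ only in the sign of the strengths between flipping units. We shall change this sign continuously.

In this section $J$ is Gaussian and the $\beta_i$ are constants. Let $J'$ be an independent copy of $J$. For $t\in[-1,1]$ set $K=tJ+\sqrt{1-t^2}\,J'$, $\theta=(J,K,b)$, and

$$H(\sigma)=u^TJu+v^TKv+2b\cdot u+\lambda x\cdot y,\qquad Z_t=\sum_\sigma e^{\tau H(\sigma)}.$$

By (1), $Z_1=Z_{seq}$ and $Z_{-1}=Z_{par}$.

**The Auxiliary Field**

**Definition 4** Fix $\eta>0$ and an integer $p\ge1$. Put $k=p^2$ and $m_l=l/k$. For $g\in\mathbb R^n$ define

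$$X_k(\theta,g)=\log\sum_\sigma e^{\tau H(\sigma)+g\cdot v},\qquad X_{l-1}(\theta,g)=\frac1{m_l}\log\mathbb E_z\,e^{m_lX_l(\theta,\,g+\eta z)}\quad(1\le l\le k), \tag{2}$$

where $z$ is a standard Gaussian vector in $\mathbb R^n$.

By Hölder's inequality, each $X_l$ is convex in $(\theta,g)$. It is also smooth, with bounded first and second derivatives. This justifies the differentiations and integrations by parts below.

For $z_0,\dots,z_k\in\mathbb R^n$ write $g_l=\eta(z_0+\dots+z_l)$. From now on $X_l$ and its derivatives are evaluated at $(\theta,g_l)$ unless other arguments are shown.

**Definition 5** Let $(\theta,z_0,\dots,z_k,\sigma)$ have density

$$e^{\tau H(\sigma)+g_k\cdot v-X_k}\prod_{l=1}^ke^{m_l(X_l-X_{l-1})}=\exp\Big(\tau H(\sigma)+g_k\cdot v-\frac1k\sum_{l=0}^{k-1}X_l\Big) \tag{3}$$

with respect to the product of the law of $\theta$, standard Gaussian measures for the $z_l$, and counting measure for $\sigma$. Let $\mathcal F_l$ be the sigma-field generated by $\theta,z_0,\dots,z_l$.

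Expectations in this section refer to this law. The left-hand side of (3) shows that $(\theta,z_0)$ keeps its reference law. Given $\mathcal F_{l-1}$, the vector $z_l$ has density $e^{m_l(X_l-X_{l-1})}$ with respect to Gaussian measure. Given $\mathcal F_k$, the law of $\sigma$ is the first factor.

**Lemma 1** *Let $\partial,\partial'$ denote derivatives with respect to any two of the variables $J_{ij},K_{ij}$ ($i<j$) and the coordinates of $g$. Let $\phi(\sigma),\psi(\sigma)$ be the coefficients of these variables in $\tau H(\sigma)+g\cdot v$. Write $\phi_l=\mathbb E[\phi\mid\mathcal F_l]$ and $\psi_l=\mathbb E[\psi\mid\mathcal F_l]$. Then $\partial X_l=\phi_l$, $\;\partial\partial'X_k=\mathrm{Cov}(\phi,\psi\mid\mathcal F_k)$, and*

$$\partial\partial'X_{l-1}=\mathbb E[\partial\partial'X_l\mid\mathcal F_{l-1}]+m_l\,\mathrm{Cov}(\phi_l,\psi_l\mid\mathcal F_{l-1}). \tag{4}$$

*Consequently,*

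$$\mathbb E\,\partial\partial'X_0=\mathbb E[\phi\psi]-\frac1k\sum_{l=0}^{k-1}\mathbb E[\phi\,\psi_l]. \tag{5}$$

**Proof** The first three formulas follow by differentiating (2). Taking expectations and summing over $l$ gives

$$\mathbb E\,\partial\partial'X_0=\mathbb E[\phi\psi]-\mathbb E[\phi_k\psi_k]+\sum_{l=1}^km_l\big(\mathbb E[\phi_l\psi_l]-\mathbb E[\phi_{l-1}\psi_{l-1}]\big).$$

Summation by parts and $\mathbb E[\phi_l\psi_l]=\mathbb E[\phi\psi_l]$ yield (5). ∎

We use the notation

$$M_l=\mathbb E[v\mid\mathcal F_l],\quad V_l=\mathrm{Cov}(v\mid\mathcal F_l),\quad Q_l=\mathrm{Cov}(M_l\mid\mathcal F_{l-1}),\quad A_l=\nabla_g^2X_l .$$

The vectors $M_l=\nabla_gX_l$ form a martingale with values in $[-1,1]^n$, so

$$\sum_{l=1}^k\mathbb E\operatorname{tr}Q_l\le n. \tag{6}$$

The next lemma says that large correlations can come only from the matrices $Q_l$, which by (6) are small on average. It is a variant of the covariance bound in stochastic localization [Eldan, 2020].

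**Lemma 2** *For $1\le l\le k$,*

$$A_{l-1}\preceq Q_l+\frac{I}{m_l\eta^2},\qquad\text{and}\qquad V_{l-1}=Q_l+R_l\quad\text{with}\quad\sum_{i,j}R_l(i,j)^2\le\frac n{m_l^2\eta^2}.$$

**Proof** Given $\mathcal F_{l-1}$, the Lebesgue density of $z_l$ is proportional to $e^{-W}$, where $W(z)=\frac12|z|^2-m_lX_l(\theta,g_{l-1}+\eta z)$. Integration by parts shows that the mean of $\nabla^2W$ equals the mean of $\nabla W\,\nabla W^T$, which is positive semidefinite. Hence

$$\mathbb E[A_l\mid\mathcal F_{l-1}]\preceq I/(m_l\eta^2). \tag{7}$$

By (4), $A_{l-1}=\mathbb E[A_l\mid\mathcal F_{l-1}]+m_lQ_l$, and the first assertion follows.

Put $R_l=\mathbb E[V_l\mid\mathcal F_{l-1}]$, so that $V_{l-1}=Q_l+R_l$. We claim that $A_l\succeq m_lV_l$ for all $l$. Indeed $A_k=V_k$, and the claim for $l$ gives $A_{l-1}\succeq m_l(R_l+Q_l)\succeq m_{l-1}V_{l-1}$. So (7) implies $0\preceq R_l\preceq I/(m_l\eta)^2$. Since $\operatorname{tr}R_l\le n$, we obtain $\operatorname{tr}R_l^2\le n/(m_l\eta)^2$. ∎

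**The Reflection**

We now condition on the pair $\sigma$ and look at the field.

**Lemma 3** *Given $\sigma$, the vector $(z_0,\dots,z_k)$ has covariance $\preceq I$. Moreover, $\mathbb E[z_l(j)\mid\sigma]=0$ for every $l$ and every unit $j$ with $u_j\ne0$.*

**Proof** For fixed $\sigma$, the right-hand side of (3) is log-concave in $(\theta,z_0,\dots,z_k)$, because $H$ is affine in $\theta$ and the $X_l$ are convex. Furthermore, $\theta$ is a linear image of independent Gaussian and uniform variables, whose joint density is log-concave. Integrating these variables out and applying Property 2 proves the first assertion.

Fix $\sigma^*=(x^*,y^*)$ and put $s_i=x_i^*y_i^*$. With $\circ$ denoting the coordinatewise product, consider the involution

$$(x,y)\mapsto(s\circ y,\,s\circ x),\quad (J_{ij},K_{ij})\mapsto s_is_j(J_{ij},K_{ij}),\quad b\mapsto s\circ b,\quad z_l\mapsto-s\circ z_l .$$

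It sends $u$ to $s\circ u$ and $v$ to $-s\circ v$. It therefore preserves $H(\sigma)$, the products $g_l\cdot v$, and the reference measure. By downward induction in (2) it preserves every $X_l$, and hence the law (3).

The involution fixes $\sigma^*$, so it also preserves the conditional law given $\sigma=\sigma^*$. If $u_j^*\neq0$, then $s_j=1$ and $z_l(j)$ changes sign. Its conditional mean is thus zero. ∎

Divide the levels $0,\dots,k-1$ into $p$ *blocks* of $p$ consecutive levels. For a block $B$ put $M_B=\frac1p\sum_{l\in B}M_l$.

**Lemma 4** *Let $a=a(\sigma)\in\mathbb R^n$ satisfy $a_j=0$ whenever $u_j=0$. Then for every block $B$,*

$$\mathbb E\,(a\cdot M_B)^2\le\sum_{l\in B}\mathbb E\,a^TA_la .$$

**Proof** Write $B=\{r,\dots,r+p-1\}$. We condition on $\sigma$ throughout, so $a$ is a constant vector. Given $\theta$ as well, the Lebesgue density of $(z_0,\dots,z_k)$ is proportional to $e^{-U}$, where

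$$U=\frac12\sum_{l=0}^k|z_l|^2-g_k\cdot v+\frac1k\sum_{l=0}^{k-1}X_l .$$

Let $\partial$ be the derivative in the direction that adds $a$ to $z_r$ and $-a$ to $z_{r+p}$. Then $\partial g_l=\eta a$ for $l\in B$, and $\partial g_l=0$ for all other $l$, including $l=k$. With $\xi=a\cdot(z_r-z_{r+p})$ we find

$$\partial\xi=2|a|^2,\qquad \partial U=\xi+\frac\eta p\,a\cdot M_B,\qquad \partial^2U=2|a|^2+\frac{\eta^2}{p^2}\sum_{l\in B}a^TA_la .$$

Integration by parts gives $\mathbb E(\partial U)^2=\mathbb E\,\partial^2U$ and $\mathbb E[\xi\,\partial U]=2|a|^2$. By Lemma 3, $\xi$ has mean zero and variance at most $2|a|^2$. Therefore

$$\frac{\eta^2}{p^2}\,\mathbb E(a\cdot M_B)^2=\mathbb E(\partial U-\xi)^2\le\mathbb E\,\partial^2U-4|a|^2+2|a|^2=\frac{\eta^2}{p^2}\sum_{l\in B}\mathbb E\,a^TA_la .$$

Averaging over $\sigma$ finishes the proof. ∎

## 4 Main Result

**Theorem 1** *Consider a random Boltzmann machine with any connection pattern and granularity $\kappa\le1$. Put $\varepsilon=\kappa^{1/22}$. Then*

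*(i) for all $\tau>0$ and $\lambda\in\mathbb R$,*

$$\big|\,\mathbb E\log Z_{par}-\mathbb E\log Z_{seq}\,\big|\le42\,(1+\tau)\,\varepsilon n,$$

*and*

*(ii) $\;0\le\mathbb E\,[S_{opt}-2C_{opt}]\le40\,\varepsilon n$.*

We have not tried to optimize the exponent. If $\kappa=0$, then $J=0$ and there is nothing to prove, so we assume $\kappa>0$. We treat Gaussian strengths first.

### 4.1 Gaussian Strengths

Put $\delta=\frac1n\sum_{i,j}w_{ij}^2$. Since $w_{ij}\le1$, we have $w_{ij}^2\le w_{ij}^{3/2}\le\mathbb E|J_{ij}|^3$. Together with Definition 3(i), this gives $0<\delta\le\min(1,\kappa)$.

**Lemma 5** *If the strengths are Gaussian, then*

$$|\mathbb E\log Z_{par}-\mathbb E\log Z_{seq}|\le(29\tau^2+2)\,\delta^{1/11}n .$$

**Proof** By conditioning we may assume that the $\beta_i$ are constants. We use the model of Section 3 with $\eta^2=2\delta p^3$, and choose $p$ at the end. Note that

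$$\sum_{l=1}^k\frac1{m_l}\le k\sum_{l=1}^kl^{-1/2}\le2p^3. \tag{8}$$

Let $\Phi(t)=\mathbb EX_0$.

*Step 1: the field changes the free energy little.* Since $0<m_l\le1$, Jensen's inequality gives

$$\mathbb E_zX_l(\theta,g+\eta z)\le X_{l-1}(\theta,g)\le\log\mathbb E_ze^{X_l(\theta,g+\eta z)} .$$

Let $G$ be a centred Gaussian vector with covariance $(k+1)\eta^2I$. By iteration, $\mathbb E[X_0\mid\theta]$ lies between $\mathbb E_GX_k(\theta,G)$ and $\log\mathbb E_Ge^{X_k(\theta,G)}$. The former is at least $\log Z_t$ by convexity. The latter is at most $\log Z_t+\frac12(k+1)\eta^2n$. Hence

$$0\le\Phi(t)-\mathbb E\log Z_t\le k\eta^2n=2\delta p^5n. \tag{9}$$

*Step 2: the derivative.* The variables $J_{ij}$ and $K_{ij}$ have variance $w_{ij}$ and covariance $tw_{ij}$. Gaussian integration by parts gives, for $|t|<1$,

$$\Phi'(t)=\sum_{i<j}w_{ij}\,\mathbb E\,\frac{\partial^2X_0}{\partial J_{ij}\,\partial K_{ij}} .$$

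Apply (5) with $\phi=2\tau u_iu_j$ and $\psi=2\tau v_iv_j$. Here $\phi\psi=0$, so

$$\Phi'(t)=-\frac{2\tau^2}k\sum_{l=0}^{k-1}\sum_{i,j}w_{ij}\,\mathbb E\big[u_iu_j\big(V_l(i,j)+M_l(i)M_l(j)\big)\big].$$

Define vectors $a^i=a^i(\sigma)$ by $a^i_j=w_{ij}u_j$. Then $|\Phi'(t)|\le2\tau^2(T_1+T_2)$, where

$$T_1=\frac1k\sum_{l=0}^{k-1}\sum_{i,j}w_{ij}\,\mathbb E|V_l(i,j)|,\qquad T_2=\frac1k\sum_{l=0}^{k-1}\sum_i\mathbb E|a^i\cdot M_l| .$$

*Step 3: the term $T_1$.* From $|Q_l(i,j)|\le\frac12(Q_l(i,i)+Q_l(j,j))$ we get $\sum_{i,j}w_{ij}|Q_l(i,j)|\le\operatorname{tr}Q_l$. Lemma 2 and the Cauchy–Schwarz inequality give $\sum_{i,j}w_{ij}|R_l(i,j)|\le n\sqrt\delta/(m_l\eta)$. By (6) and (8),

$$T_1\le\frac1k\Big(n+\frac{2p^3n\sqrt\delta}\eta\Big)=\frac n{p^2}+\frac{\sqrt2\,n}{\sqrt p}\le\frac{(1+\sqrt2)\,n}{\sqrt p}.$$

*Step 4: the term $T_2$.* For every $\sigma$ and every vector $h$ we have $\sum_i(a^i\cdot h)^2\le\sum_{i,j}w_{ij}h_j^2\le|h|^2$. Together with the definition of $\delta$, this gives

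$$\sum_ia^i(a^i)^T\preceq I,\qquad\sum_i|a^i|^2\le n\delta . \tag{10}$$

Lemma 4 applies to each $a^i$. Combining it with Lemma 2, (10), (6) and (8), we obtain

$$\sum_B\sum_i\mathbb E(a^i\cdot M_B)^2\le\sum_{l=1}^k\Big(\mathbb E\operatorname{tr}Q_l+\frac{n\delta}{m_l\eta^2}\Big)\le2n. \tag{11}$$

For $l,l'\in B$, orthogonality of martingale increments gives $\mathbb E|M_l-M_{l'}|^2\le\sum_{r\in B}\mathbb E\operatorname{tr}Q_{r+1}$. By convexity, $\mathbb E|M_l-M_B|^2$ obeys the same bound. So (10) and (6) imply

$$\frac1k\sum_B\sum_{l\in B}\sum_i\mathbb E\big(a^i\cdot(M_l-M_B)\big)^2\le\frac np . \tag{12}$$

Write $M_l=M_B+(M_l-M_B)$ for $l\in B$. The Cauchy–Schwarz inequality, (11) and (12) then yield

$$T_2\le\sqrt n\,\Big(\sqrt{2n/p}+\sqrt{n/p}\Big)=\frac{(1+\sqrt2)\,n}{\sqrt p}.$$

*Step 5: the choice of $p$.* We have shown that $|\Phi'(t)|\le10\tau^2n/\sqrt p$ on $(-1,1)$. As $\Phi$ is continuous on $[-1,1]$, it follows from (9) that

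$$|\mathbb E\log Z_{-1}-\mathbb E\log Z_1|\le\big(20\tau^2p^{-1/2}+2\delta p^5\big)n .$$

Take $p=\lfloor\delta^{-2/11}\rfloor$, which is at least $\frac12\delta^{-2/11}$. ∎

### 4.2 General Strengths

We pass to other distributions by Lindeberg's replacement method, which is standard for spin glasses [Chatterjee, 2005].

**Lemma 6** *Let $Z$ be a finite sum of exponentials of affine functions of the strengths. Suppose that every coefficient of a variable $J_{ij}$, $i<j$, is at most $2\tau$ in absolute value. Then replacing the strengths by independent centred Gaussians with the same variances changes $\mathbb E\log Z$ by at most $\frac72\tau^3\kappa n$.*

**Proof** The third derivative of $\log Z$ with respect to $J_{ij}$ is the third central moment of a variable bounded by $2\tau$. Its absolute value is therefore at most $16\tau^3$. The Gaussian replacing $J_{ij}$ has third absolute moment at most $1.6\,w_{ij}^{3/2}\le1.6\,\mathbb E|J_{ij}|^3$.

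Replace the strengths one at a time, using a Taylor expansion at zero. The terms of order at most two have equal expectations, so each replacement costs at most $\frac{16}6\cdot2.6\,\tau^3\,\mathbb E|J_{ij}|^3\le7\tau^3\,\mathbb E|J_{ij}|^3$. Now sum over $i<j$. ∎

**Proof of Theorem 1** Given $b$, Lemma 6 applies to both $Z_{par}$ and $Z_{seq}$. Together with Lemma 5 and $\delta\le\kappa$ it gives, for $\tau\le1/\varepsilon$,

$$\frac1n|\mathbb E\log Z_{par}-\mathbb E\log Z_{seq}|\le(29\tau^2+2)\varepsilon^2+7\tau^3\varepsilon^{22}\le(36\tau+2)\varepsilon . \tag{13}$$

This proves (i) in that range.

Let $Y_{par}$ and $Y_{seq}$ be the maxima of $D(x,y)+\lambda x\cdot y$ and of $C(x)+C(y)+\lambda x\cdot y$. For either machine and every $\tau$,

$$\tau Y\le\log Z\le\tau Y+n\log4. \tag{14}$$

Taking $\tau=1/\varepsilon$ in (13) and (14), we find

$$|\mathbb EY_{par}-\mathbb EY_{seq}|\le(38+\log4)\,\varepsilon n\le40\,\varepsilon n .$$

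For $\lambda=0$ this proves (ii), since $S_{opt}\ge2C_{opt}$. For $\tau>1/\varepsilon$, a second use of (14) bounds the difference in (i) by $40\tau\varepsilon n+n\log4\le42\tau\varepsilon n$. ∎

**Remark.** The proof uses only that the term $\lambda x\cdot y$ is deterministic and invariant under the involution of Lemma 3. Theorem 1(i) therefore remains true if this term is replaced by any deterministic function of the set of flipping units. In particular, each unit may have its own inertia.

## 5 Implications

In this section $\kappa\le1$ and $\varepsilon=\kappa^{1/22}$.

To a machine in which a fraction $\alpha$ of the units is active, Zwietering & Aarts [1989] associate the *extended consensus* $\tilde C=(1-\alpha)2C+\alpha S$. Their critical value of $\alpha$ is the point at which its maximizers cease to be exactly those of $C$. If a vanishing loss per unit is tolerated, random machines of small granularity have no such threshold below 1.

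**Theorem 2** *For a random machine and $0\le\alpha<1$, let $x_\alpha$ be any maximizer of $\tilde C$. Then*

$$\mathbb E\,[C_{opt}-C(x_\alpha)]\le\frac{20\,\alpha}{1-\alpha}\,\varepsilon n .$$

**Proof** Since $\tilde C\ge2C$, we have $2C_{opt}\le\tilde C(x_\alpha)\le(1-\alpha)2C(x_\alpha)+\alpha S_{opt}$. Hence

$$2(1-\alpha)\big(C_{opt}-C(x_\alpha)\big)\le\alpha\,(S_{opt}-2C_{opt}),$$

and Theorem 1(ii) applies. ∎

We turn to the stationary state of the fully parallel machine itself. It is known that an inertia exceeding half the largest eigenvalue of $-J$ guarantees exact optimality as $\tau\to\infty$ [Okuyama et al., 2019; Fukushima-Kimura et al., 2023]. For the SK model this threshold tends to 1, the typical size of a local field. For near-optimality, any positive inertia is enough.

**Theorem 3** *Let $\langle\cdot\rangle$ denote the stationary average of a fully parallel random machine, and put $\gamma=40\varepsilon+\tau^{-1}\log4$.*

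*(i) If $\lambda>0$, then for every $L>0$,*

$$\frac1n\,\mathbb E\,[C_{opt}-\langle C\rangle]\le\frac\gamma2+\frac{L\gamma}{2\lambda}+\frac2L+4L^2\kappa .$$

*In particular, the left-hand side tends to zero along any sequence of machines with $\kappa\to0$, $\tau\to\infty$ and $\lambda/\gamma\to\infty$.*

*(ii) If $\lambda=0$, $b=0$ and the strengths are symmetrically distributed, then $\mathbb E\langle C\rangle=0$ for every $\tau$.*

**Proof** (i) Let $(x,y)$ have the law of Property 1. Its entropy is at most $n\log4$, so

$$\langle D+\lambda x\cdot y\rangle\ge\tau^{-1}(\log Z_{par}-n\log4)\ge2C_{opt}+\lambda n-\tau^{-1}n\log4 .$$

Since $x\cdot y=n-2|v|^2$, this reads

$$\langle D\rangle-2\lambda\langle|v|^2\rangle\ge2C_{opt}-\tau^{-1}n\log4 .$$

It follows that $\langle D\rangle\ge2C_{opt}-\gamma n$. Using $D\le S_{opt}$ and Theorem 1(ii), it also follows that $\mathbb E\langle|v|^2\rangle\le\gamma n/(2\lambda)$.

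The configurations $x$ and $y$ have the same law, so (1) gives $\langle C\rangle=\frac12\langle D\rangle+\langle v^TJv\rangle$. Therefore

$$\mathbb E[C_{opt}-\langle C\rangle]\le\frac{\gamma n}2+\frac{L\gamma n}{2\lambda}+\mathbb E\Lambda,\qquad\Lambda=\max_{v\in\{-1,0,1\}^n}\big(-v^TJv-L|v|^2\big).$$

Now $L\Lambda\le\log\sum_v\exp(-Lv^TJv-L^2|v|^2)$. For Gaussian strengths, $v^TJv$ has variance at most $2|v|^2$, so each of the $3^n$ terms has mean at most 1. Jensen's inequality and Lemma 6, with $L$ in place of $\tau$, give $L\,\mathbb E\Lambda\le n\log3+\frac72L^3\kappa n$. This proves the inequality. For the limit statement, first keep $L$ fixed and then let $L\to\infty$.

(ii) The stationary weight of $x$ is proportional to $\prod_i\cosh(\tau(Jx)_i)$. It is even in $J$, whereas $C(x)$ is odd in $J$. ∎

### 5.1 Applications

*The Little model.* Take the complete pattern, Gaussian strengths of variance $1/n$, and $b=0$. Then $\kappa\le1.6\,n^{-1/2}$. The SK free energy $n^{-1}\mathbb E\log\sum_xe^{\tau C(x)}$ converges to the Parisi value $\mathcal P(\tau)$ [Talagrand, 2006]. Theorem 1 gives, for every $\tau$,

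$$\lim_{n\to\infty}\frac1n\,\mathbb E\log\sum_x\prod_i2\cosh\big(\tau(Jx)_i\big)=2\,\mathcal P(\tau).$$

This is the free energy predicted by Brunetti, Parisi & Ritort [1992]. At zero temperature we obtain the $\ell_\infty\to\ell_1$ norm of a symmetric Gaussian matrix:

$$\lim_{n\to\infty}\frac1n\,\mathbb E\max_{x,y}x^TJy=2\lim_{\tau\to\infty}\frac{\mathcal P(\tau)}\tau\approx1.526 .$$

*Regular graphs.* Take any $d$-regular graph, for instance a torus or a hypercube, with independent equiprobable strengths $\pm d^{-1/2}$ and $b=0$. Choose the states in order, giving $x_i$ the sign of $\sum_{j<i}J_{ij}x_j$. If unit $i$ has $d_i$ earlier neighbours, comparison of second and fourth moments shows that its expected contribution is at least $\sqrt{d_i/(3d)}\ge d_i/(2d)$. Since $\sum_i d_i=nd/2$, we get $\mathbb EC_{opt}\ge n/4$. Theorem 1(ii) now gives the ratio bound stated in the introduction.

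For large $d$ and $\tau$, Theorem 3 shows that a weak inertia raises the expected stationary consensus from zero to almost $\mathbb EC_{opt}$. Large degree is necessary in Theorem 1. On a union of triangles, each triangle with an odd number of negative strengths contributes $2\sqrt2$ to $S_{opt}-2C_{opt}$.

*The max cut problem.* For edge weights $c_{ij}\ge0$, the max cut machine has $J_{ij}=-c_{ij}/2$ and $b=0$. Its pseudo consensus is maximized by the oscillation between "all on" and "all off". Zwietering & Aarts [1989] study this machine on random graphs with weights uniform in $\{1,\dots,10\}$. If the expected degree $d\le n/2$ is large, then $S_{opt}$ is of order $nd$, while $C_{opt}$ is of order $n\sqrt d$.

To leading order, this discrepancy is due to the mean of the weights alone. Replace $c_{ij}$ by $c_{ij}-\mathbb Ec_{ij}$ for all pairs. This changes the value of every bisection by the same constant, and it requires only that $\sum_ix_i$ be broadcast at each step. After scaling, the new machine is random with $\kappa=O(d^{-1/2})$. In the original scale its expected discrepancy is therefore $O(nd^{1/2-1/44})$, which is negligible compared with $n\sqrt d$.

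## 6 Conclusions

For independent, centred and individually small strengths, full parallelism changes neither the optimum nor the free energy of a Boltzmann machine to leading order, whatever the connection pattern. The stationary distributions do differ. At low temperature, however, an inertia that tends to zero slowly enough restores a nearly optimal consensus.

Three questions remain open. First, Lemma 3 needs symmetric unimodal biases, and we do not know whether Theorem 1 holds for arbitrary fixed biases. Second, Theorem 2 concerns the extended consensus function only. We neither use nor establish the conjecture of Zwietering & Aarts that a partially parallel machine maximizes it, and the stationary state of a random machine with $0<\alpha<1$ remains to be determined. Third, our results do not bound the time needed to reach stationarity.
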